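# The Link Function Determines When Cutpoints and Treatment Effects Are Root-$n$ Estimable in Nonparametric Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The link in an ordinal regression is usually chosen for fit or for computational convenience. We show that, when the regression function is nonparametric, the link also determines how well the remaining parameters can be estimated. Suppose that the regression function is $\alpha$-Hölder in $P$ predictors, with $\alpha\le1$. We attach an integer $m$ to the model and prove that root-$n$ estimation is possible if and only if $\alpha\ge P/(2m)$. For the cutpoints of a $K$-category outcome, $m=2$ under the probit and complementary log-log (cloglog) links, and $m=K-1$ under the logit link. For the effect of a randomized treatment, the three values are $2$, $K$ and $2K-2$. Whenever these values are even, we also obtain the exact minimax rate below the threshold, $n^{-2m\alpha/(2m\alpha+P)}$. Finally, we characterize the links for which extra categories never help to estimate the cutpoints. They are the normal and log-gamma links, the same links whose latent utilities give Bayesian additive regression trees their conjugate updates.

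## 1 Introduction

Cumulative link models (McCullagh, 1980) are a standard tool for ordinal outcomes and grouped survival times. For an outcome $Y\in\{1,\dots,K\}$, predictors $X$, and possibly a binary treatment $A$, they set
$$
\Pr(Y\le k\mid X=x,A=a)=G\{c_k+\tau a+r(x)\},\qquad k=1,\dots,K-1. \tag{1}
$$
The normal and logistic distribution functions give the probit and logit links. The choice $G(t)=1-\exp(-e^t)$ gives the cloglog link and the proportional hazards model.

Alam and Linero (2025) study (1) without the treatment term, using Bayesian additive regression trees (BART; Chipman et al., 2010) for $r$. They recommend the cloglog link, largely because it leads to conjugate updates. When $r$ is $\alpha$-Hölder in $P$ relevant predictors, with $\alpha\le1$, they show that the posterior contracts at the rate $(\log n/n)^{\alpha/(2\alpha+P)}$. This is the usual nonparametric rate, and it gives no reason to prefer one link to another.

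We ask whether the link matters for the finite-dimensional part of the model. Under the cloglog link, the cutpoints describe the shape of the baseline hazard and $\tau$ is a log hazard ratio. When can these be estimated at the rate $n^{-1/2}$?

The obstacle is that fine-scale variation in $r$ behaves like an unobserved frailty, and a frailty can imitate a change in the parameters. We define the *confounding order* $m$ as the number of moments of a small frailty that this imitation requires. Our results are as follows.

- **A sharp threshold.** Root-$n$ estimation is possible if and only if $\alpha\ge P/(2m)$.

- **The standard links differ.** Their confounding orders are given in Table 1. For every even entry, the minimax rate below the threshold is $n^{-2m\alpha/(2m\alpha+P)}$.

- **Conjugacy has a statistical cost.** With $K\ge4$, generic cutpoints have the worst possible order, $m=2$, exactly when the latent utility belongs to a one-parameter exponential family. With a randomized treatment and $K\ge3$, only the probit link generically has $m=2$.

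| Link | One arm (cutpoints) | Two arms (cutpoints and $\tau$) |
|---|:---:|:---:|
| probit | $2$ | $2$ |
| cloglog, or any log-gamma link | $2$ | $K$ |
| logit | $K-1$ | $2K-2$ |

*Table 1: The confounding order $m$.*

Section 2 reviews earlier work. Section 3 defines and computes the confounding order, and Section 4 gives the minimax rates. Section 5 contains examples and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Review of Estimation with a Rough Nuisance Function

**Second-order methods.** First-order debiasing typically gives root-$n$ estimators when the nuisance function is estimated faster than $n^{-1/4}$, which here means $\alpha>P/2$ (Chernozhukov et al., 2018). For many functionals the true threshold is $\alpha=P/4$, with the lower bound $n^{-4\alpha/(4\alpha+P)}$ beneath it (Birgé and Massart, 1995; Robins et al., 2009). For a residual variance, this rate is attained using unusually close pairs of design points (Robins et al., 2008; Shen et al., 2020). We borrow close pairs and randomly perturbed regression functions from this literature. Its threshold is the case $m=2$ of ours.

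**Higher-order orthogonality.** Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024) construct estimating functions that are insensitive to a nuisance parameter to high order. The closest precedent for our results is in the partially linear model, where Mackey et al. (2018) and Jin et al. (2025) show that Gaussian treatment noise obstructs this approach while independent non-Gaussian noise permits it. Their guarantees are expressed through the error of a pilot estimator. In our problem, inserting a pilot into an orthogonal estimating function would require $\alpha>P/(2m-2)$. We lower this to $P/(2m)$ and show that no estimator can go further.

**Omitted heterogeneity.** Omitted covariates bias nonlinear regressions even in randomized experiments (Gail et al., 1984). Certain frailties preserve the form of a model while changing its parameters, both for proportional hazards (Hougaard, 1986) and for the logit link (Wang and Louis, 2003). All three standard links admit such frailties, so their existence alone does not explain Table 1. We return to them in Section 5.

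## 3 Confounding in Cumulative Link Models

Throughout, $G$ is known and has a positive, real-analytic density $f$ on $\mathbb R$. Because $r$ absorbs a common shift, we normalize the cutpoints so that $0=c_1<\dots<c_{K-1}$. We consider two designs.

- In the *one-arm* design, $A\equiv0$, $K\ge3$ and $\theta=(c_2,\dots,c_{K-1})$. We set $q=K-1$.
- In the *two-arm* design, $A$ is a fair coin independent of $X$, $K\ge2$ and $\theta=(c_2,\dots,c_{K-1},\tau)$. We set $q=2K-2$.

The one-arm design with the cloglog link is the proportional hazards ordinal model of Alam and Linero (2025).

### 3.1 The Confounding Order

List the *offsets* $c_k+\tau a$ as $b(\theta)=(b_1,\dots,b_q)$, with $b_1=c_1=0$. The map $\theta\mapsto b(\theta)$ is linear and injective. We always assume that the offsets are distinct, so that $\tau\ne0$ in the two-arm design.

Let $Z\in\mathbb R^q$ have entries $1(Y\le k,A=a)/\Pr(A=a)$, in the same order. Then
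$$
\mathbb E(Z\mid X)=p\{r(X),\theta\},\qquad\text{where } p_k(t,\theta)=G(b_k+t).
$$
Write $p^{(j)}$ for the $j$th derivative in $t$, and $\dot p$ for the Jacobian in $\theta$. Let $W(t,\theta)$ be the $q\times q$ matrix with columns $p^{(j)}/j!$, $j=1,\dots,q$. Distinct translates of $f$ are linearly independent, as one sees from their Fourier transforms. They are also analytic, so $W(\cdot,\theta)$ is invertible outside a discrete set.

Adding a small random variable $\Delta$ to $t$ changes the mean of $Z$ by approximately $\sum_j\mathbb E(\Delta^j)\,p^{(j)}/j!$. A change of $\theta$ in the direction $v$ can be expanded in the same basis. With $\delta=b(v)$ and $w(t)=W^{-1}\dot p\,v$, we have
$$
\delta_k\,p_k'(t)=\sum_{j=1}^q w_j(t)\,\frac{p_k^{(j)}(t)}{j!},\qquad k=1,\dots,q. \tag{2}
$$

**Definition.** The *confounding order* $m(\theta)$ is the smallest $m$ for which some $v\ne0$ has $w_j\equiv0$ for all $j>m$. Such a $v$ is a *confounded direction*.

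By analyticity, $w_j\equiv0$ as soon as $w_j$ vanishes on an interval. Clearly $m\le q$. Also $m\ge2$: otherwise (2) would make all $\delta_k$ equal, and $\delta_1=0$.

### 3.2 Probit, Cloglog and Logit Links

We call the link *log-gamma* if $f(t)\propto\exp(a\sigma t-\lambda e^{\sigma t})$ for some $a,\lambda>0$ and $\sigma\ne0$. The cloglog link has $a=\lambda=\sigma=1$. We call the link *normal* if $f$ is any normal density.

**Theorem 1.**

(a) *For the normal, log-gamma and logit links, $W(t,\theta)$ is invertible for all $t$, and $m(\theta)$ is given by Table 1. In the two-arm design, some confounded direction has a nonzero $\tau$ coordinate.*

(b) *Suppose that $\theta$ has at least two coordinates. If the link is neither normal nor log-gamma, then $m(\theta)\ge3$ for almost every $\theta$.*

**Remark 1.** Normal and log-gamma densities factor as
$$
f(b+t)=f_1(b)\,f_2(t)\exp\{T(b)U(t)\}, \tag{3}
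$$
with $T(b)=b$ and $T(b)=e^{\sigma b}$ respectively, and with $U'\ne0$. They are the only location families that are one-parameter exponential families (Ferguson, 1962). Factorization (3) is what gives a leaf parameter a conjugate update given the latent utilities, both for probit BART (Albert and Chib, 1993; Chipman et al., 2010) and for cloglog BART. Theorem 1 shows that the same identity allows the mean and variance of a frailty to imitate a change in the cutpoints, however many categories there are.

## 4 Minimax Rates of Estimation

We observe $n$ iid copies of $(X,A,Y)$. The predictor $X$ has a density on $[0,1]^P$ that is bounded away from zero and infinity. We do not consider variable selection, so $P$ counts the relevant predictors. Fix $\alpha\in(0,1]$, a compact interval $I$, and constants $B$ and $\kappa$ with $0<\kappa<\min(B,|I|)$.

**Assumption F.** The function $r$ lies in the class $\mathcal F$ of functions $[0,1]^P\to I$ that satisfy $|r(x)-r(x')|\le B\|x-x'\|_\infty^\alpha$ and $\max r-\min r\ge\kappa$.

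**Assumption G.** The parameter $\theta$ lies in a closed ball $\Theta$ of positive radius, on which the cutpoints are ordered, the offsets are distinct and $m(\theta)=m$ is constant. The matrix $W$ is invertible on $I\times\Theta$.

**Remark 2.** For the links in Table 1, the conditions on $m$ and $W$ are automatic. For any other link, $m(\theta)$ is integer-valued and lower semicontinuous, and hence locally constant on a dense open set. Assumption G holds near every point of that set, for a suitable $I$.

Define
$$
R_n=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ r\in\mathcal F}\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2},
\qquad
\epsilon_n=\max\big\{n^{-1/2},\ n^{-2m\alpha/(2m\alpha+P)}\big\}.
$$

**Theorem 2.** *Under Assumptions F and G:*

(a) *$R_n\gtrsim\epsilon_n$.*

(b) *$R_n\lesssim\max\{n^{-1/2},\,n^{-m\alpha/P}\}$.*

(c) *If $m$ is even, and either $q\ge2m-2$ or the link is the logit, then $R_n\asymp\epsilon_n$.*

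*In particular, $R_n\asymp n^{-1/2}$ if and only if $\alpha\ge P/(2m)$. For the links in Table 1 and the two-arm design, the same statements hold for estimating $\tau$ alone.*

Part (c) covers every even entry of Table 1. The lower bound holds even when the distribution of $X$ is known. The estimators do not use that distribution, and they require no smoothness of its density.

**Remark 3.** Part (a) also constrains Bayesian inference, whatever the prior. When $\alpha<P/(2m)$, its proof gives two mixtures of sampling distributions that are within $0.1$ in total variation, and whose values of $\theta$ differ by order $\epsilon_n$. A credible set with coverage at least $0.95$ throughout $\Theta\times\mathcal F$ must contain both values with probability at least $0.8$ under either mixture. For the one-arm cloglog model, this rules out uniformly valid root-$n$ credible sets for the cutpoints whenever $P\ge5$.

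## 5 Illustrations

### 5.1 A Four-Point Scale

The depression outcome analyzed by Alam and Linero (2025) has four categories. Consider a randomized trial with such an outcome and a Lipschitz $r$. The treatment effect is root-$n$ estimable with up to $4$ continuous predictors under the probit link, $8$ under the cloglog link, and $12$ under the logit link.

With $P=12$, the three minimax rates for $\tau$ are $n^{-1/4}$, $n^{-2/5}$ and $n^{-1/2}$. The nonparametric rate for $r$ itself is $n^{-1/14}$.

### 5.2 The Frailties Behind Table 1

Under the probit link, a normal frailty rescales all of the offsets. The rescaled offsets still have the form $c_k+\tau a$, which explains why $m=2$ in both designs.

Under the cloglog link, replace $e^t$ by a compound Poisson variable $\Lambda$ (Aalen, 1992) with Laplace transform
$$
\mathbb E e^{-s\Lambda}=\exp\{-e^ts/(1+\varepsilon s)\}.
$$
This variable has mean $e^t$ and variance $2\varepsilon e^t$. It changes each offset $b$ into $b-\log(1+\varepsilon e^b)$. With one arm, the result is another proportional hazards model. With two arms and $K\ge3$, the new offsets are no longer additive in the treatment, so the data can detect the frailty.

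The logit link is preserved by the bridge frailty of Wang and Louis (2003). However, as its variance tends to zero, its fourth cumulant stays of the same order as the variance. It therefore cannot be imitated by the uniformly small local oscillations of a Hölder function.

## 6 Discussion

The probit, cloglog and logit links can require very different amounts of smoothness for root-$n$ inference. For treatment effects with $K\ge3$, our results give the cloglog link a statistical advantage over the probit link. For cutpoints alone, the two links share a weakness that comes from their conjugacy. These are comparisons between correctly specified models, and they do not justify fitting a link that is wrong.

Several questions remain open. The root-$n$ threshold is sharp in every case, but outside Theorem 2(c), and in particular for odd $m$, our bounds do not meet below the threshold. We have not treated $\alpha>1$ or an unknown propensity score. Our estimators are designed to establish rates, and their constants may be large when $m$ is large. It would be useful to know whether a BART posterior, or a simple correction of one, attains the same rates.

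---

# Appendix

## S.1 Proof of Theorem 1

**Normal and log-gamma links.** By (3) and induction, $f^{(j)}(b+t)/f(b+t)$ is, for each $t$, a polynomial in $T(b)$ of degree exactly $j$. The $T(b_k)$ are distinct, so the Vandermonde determinant shows that $W$ is invertible. Dividing (2) by $p_k'$, we also see that $w_j\equiv0$ for all $j>m$ if and only if
$$
\delta_k=\pi\{T(b_k)\}\quad\text{for all }k,
$$
for some polynomial $\pi$ of degree less than $m$.

In the one-arm design, every $\delta$ with $\delta_1=0$ has the form $b(v)$. Taking $\pi(s)=s-T(0)$ gives $m=2$. In the two-arm design with a normal link, $v=\theta$ gives $\delta_k=T(b_k)$. Hence $m=2$, and the $\tau$ coordinate of $v$ is $v_\tau=\tau\ne0$.

Now take the two-arm design with a log-gamma link, and put $T_k=e^{\sigma c_k}$. The vector given by $\pi$ has the form $b(v)$ exactly when $\pi(1)=0$ and the polynomial
$$
\pi(e^{\sigma\tau}s)-\pi(s)-v_\tau \tag{S.1}
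$$
vanishes at $T_1,\dots,T_{K-1}$. If $v\ne0$, then $\pi$ is not constant. Since $e^{\sigma\tau}\ne1$, the polynomial (S.1) has the same degree as $\pi$, and so $\deg\pi\ge K-1$.

Conversely, by matching coefficients we can make (S.1) equal to $\prod_k(s-T_k)$, with $\deg\pi=K-1$ and $\pi(1)=0$. Then $v_\tau=-\prod_k(-T_k)\ne0$. Hence $m=K$.

**The logit link.** Put $z=e^t$, $\lambda_k=e^{b_k}$ and $D(z)=\prod_k(1+\lambda_kz)$. Since $1-p_k=1/(1+\lambda_kz)$, partial fractions give
$$
\operatorname{span}\{1,p_1,\dots,p_q\}=\{\pi(z)/D(z):\deg\pi\le q\}. \tag{S.2}
$$
No nonzero element of this space has a zero of order $q+1$, so $W$ is invertible.

For $z_0=e^{t_0}$, computing residues gives
$$
\frac{(z-z_0)^q}{D(z)}=\text{constant}+\sum_k\beta_k(1+\lambda_kz_0)^q\,p_k(t),
$$
where the $\beta_k$ are nonzero and do not depend on $z_0$. The vector with entries $\beta_k(1+\lambda_kz_0)^q$ is therefore orthogonal to $p^{(j)}(t_0)$ for $1\le j<q$. Also $p_k'(t_0)=\lambda_kz_0/(1+\lambda_kz_0)^2$. If $w_q\equiv0$, then (2) implies
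$$
\sum_k\delta_k\beta_k\lambda_k(1+\lambda_kz_0)^{q-2}=0\qquad\text{for all }z_0>0.
$$
The $q$ polynomials $(1+\lambda_kz_0)^{q-2}$ span a space of dimension $q-1$, again by Vandermonde. The solutions $\delta$ thus form a line. Orthogonality to $p'(t_0)$ shows that this line consists of the constant vectors. Since $\delta_1=0$, we get $\delta=0$. Hence $m=q$, and every direction is confounded. This proves (a).

**Other links.** Let $\psi=f'/f$, and suppose that $m(\theta)=2$. Divide (2) by $p_k'$ and subtract the equation for $k=1$ to obtain
$$
2\delta_k=w_2(t)\{\psi(t+b_k)-\psi(t)\}.
$$
Since $\delta\ne0$, the functions $\psi(\cdot+b_k)-\psi$ are all multiples of a single function. Let $y$ and $z$ be the first two coordinates of $\theta$. Both are offsets, so for all $t,t'$,
$$
\{\psi(t+y)-\psi(t)\}\{\psi(t'+z)-\psi(t')\}
=\{\psi(t'+y)-\psi(t')\}\{\psi(t+z)-\psi(t)\}.
$$
If this holds on a non-null set of $\theta$, then by analyticity it holds for all $(y,z)\in\mathbb R^2$. Applying $\partial_y\partial_z^2$ at the origin gives $\psi'(t)\psi''(t')=\psi'(t')\psi''(t)$.

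Because $f$ is integrable, $\psi'\not\equiv0$. Hence $\psi''=\sigma\psi'$ for a constant $\sigma$. The solutions with $f$ integrable are normal if $\sigma=0$ and log-gamma otherwise. This proves (b). ∎

## S.2 Proof of Theorem 2

Constants $C$, and those implicit in $O(\cdot)$, do not depend on $n$ or on $(\theta,r)\in\Theta\times\mathcal F$. Let $H(t,\theta)$ consist of rows $m,\dots,q$ of $W^{-1}\dot p$. We use two lemmas, which are proved in Section S.3. The first supplies estimating functions for blocks of nearby observations.

**Lemma 1.** *Consider either of the following cases:*

(i) *$L>m$ is any fixed integer, and $d=L$;*

(ii) *the hypothesis of Theorem 2(c) holds, $L=2$, and $d=2m$.*

*There is a function $S(Z_1,\dots,Z_L;t,\theta)\in\mathbb R^{q-m+1}$, smooth in $(t,\theta)\in I\times\Theta$, with the following property. Suppose that the $Z_i$ are independent with means $p(t+\Delta_i,\theta)$, where $t+\Delta_i\in I$, $|\Delta_i|\le\rho\le1$ and $|\Delta_i-\Delta_j|\le\eta\le1$. Then*
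$$
\mathbb ES=O(\eta^m+\rho^d),\qquad \mathbb E\,\partial_\theta S=-H(t,\theta)+O(\rho).
$$

For the second lemma, let $\theta_0$ be the center of $\Theta$, and let $v$ be a confounded direction at $\theta_0$. Let $r_0\in\mathcal F$ have range in the interior of $I$, Hölder constant less than $B$, and oscillation greater than $\kappa$. A suitable affine function of $x_1$ will do.

**Lemma 2.** *There is an $\omega>0$ with the following property. For all small $\eta>0$ and all $h\in(0,1]$, there are laws $\Pi_0,\Pi_1$ for a random function $\Delta$ on $[0,1]^P$ that satisfy (a)–(d) below. Here $\theta_1=\theta_0+\omega\eta^mv$, and $Q_j$ is the law of the data when $\theta=\theta_j$, $r=r_0+\Delta$ and $\Delta\sim\Pi_j$.*

(a) *$\|\Delta\|_\infty\le C\eta$, and $\Delta$ has $\alpha$-Hölder constant at most $C\eta h^{-\alpha}$.*

(b) *The restrictions of $\Delta$ to sets at mutual $\ell^\infty$ distance greater than $2h$ are independent.*

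(c) *Given its predictor, a single outcome $(A,Y)$ has the same law under $Q_0$ and $Q_1$.*

(d) *Given their predictors, the joint probabilities of any $L$ outcomes under $Q_0$ and $Q_1$ differ by at most $CL^{m+1}\eta^m$, where $C$ does not depend on $L$.*

### The lower bound

Comparing $(\theta_0,r_0)$ with $(\theta_0+n^{-1/2}v,r_0)$ gives a bounded Kullback–Leibler divergence, and hence $R_n\gtrsim n^{-1/2}$.

Suppose now that $2m\alpha<P$. Apply Lemma 2 with
$$
h=n^{-2/(2m\alpha+P)},\qquad \eta=\zeta h^\alpha,
$$
where $\zeta$ is a small constant. Then $nh^P\to0$. For large $n$ we have $\theta_1\in\Theta$, and (a) gives $r_0+\Delta\in\mathcal F$.

Condition on the predictors, and join two observations when their predictors are within $2h$ of each other. By (b), both $Q_0$ and $Q_1$ factor over the connected components of this graph. By (c), singletons contribute nothing to the divergence.

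For a component of size $L$, there are at most $(2K)^L$ outcome configurations, each with probability at least $C^{-L}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (d), this component contributes at most $C^L\eta^{2m}$.

Every component contains a spanning tree. By Cayley's formula, the expected number of components of size $L\ge2$ is at most
$$
\binom nL L^{L-2}(Ch^P)^{L-1}\le n\,e^L(Cnh^P)^{L-1}.
$$
Summing over $L\ge2$ gives, for large $n$,
$$
\mathrm{KL}(Q_1\,\|\,Q_0)\le Cn^2h^P\eta^{2m}=C\zeta^{2m}.
$$
For small $\zeta$, Pinsker's inequality makes the total variation distance at most $0.1$. Le Cam's two-point argument then gives $R_n\gtrsim|\theta_1-\theta_0|\asymp h^{m\alpha}=\epsilon_n$. Both comparisons apply to $\tau$ alone when $v_\tau\ne0$, which Theorem 1(a) guarantees for the links in Table 1.

### The upper bounds

It suffices to construct an estimator from two independent samples of size $n$.

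**Pilot estimates.** From the first sample, estimate $\mathbb E(Z\mid X=x)$ by averaging over cubes with side of order $n^{-1/(2\alpha+P)}$. By the Chernoff and Hoeffding inequalities, the uniform error is $O(n^{-\alpha/(2\alpha+P)}\sqrt{\log n})$ with probability $1-O(1/n)$.

We have $r=G^{-1}(p_1)$ and $b_k=G^{-1}(p_k)-G^{-1}(p_1)$. Substituting the estimates and projecting onto $I$ and $\Theta$ gives $\hat r$ and $\check\theta$. For large $n$, with the same probability,
$$
\|\hat r-r\|_\infty+|\check\theta-\theta|\le\rho:=n^{-\alpha/(2\alpha+P)}\log n.
$$
We condition on a first sample for which this holds.

**The estimator.** Partition $[0,1]^P$ into cells of side $h$, where $nh^P\le1$. In each cell that contains at least $L$ observations from the second sample, the first $L$ of them form a *block*. Put $N=n(nh^P)^{L-1}$. Our choices of $h$ will make $N\to\infty$.

For block $\ell$, let $x_\ell$ be the center of its cell and let $t_\ell=\hat r(x_\ell)$. Let $S_\ell(\vartheta)$ be the statistic of Lemma 1, evaluated on the block at $(t_\ell,\vartheta)$. Define
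$$
\Psi(\vartheta)=\frac1N\sum_\ell H(t_\ell,\check\theta)^\top S_\ell(\vartheta),
$$
and let $\hat\theta$ minimize $|\Psi(\vartheta)|$ over $\{\vartheta\in\Theta:|\vartheta-\check\theta|\le\rho\}$.

**The blocks are informative.** Put $\Gamma(x)=(H^\top H)\{r(x),\theta\}$. The matrix $\int\Gamma(x)\,dx$ is positive definite. Otherwise, some $v\ne0$ would have $w_j=0$ for all $j\ge m$ on the range of $r$. That range is a nondegenerate interval, so this would contradict the minimality of $m$. By the Arzelà–Ascoli theorem, $\Theta\times\mathcal F$ is compact. The smallest eigenvalue is therefore at least a constant $2\lambda_0>0$.

Divide $[0,1]^P$ into a fixed number of equal subcubes, on each of which $\Gamma$ varies by at most $\lambda_0$ in operator norm. If we select one point from each subcube, the average of $\Gamma$ over these points has smallest eigenvalue at least $\lambda_0$.

Each cell yields a block with probability of order $(nh^P)^L$. These events are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The number of blocks centered in each subcube thus has mean of order $N$ and variance at most its mean. By Chebyshev's inequality, with probability $1-O(1/N)$, all of these numbers lie between $N/C$ and $CN$. On this event,
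$$
\lambda_{\min}\Big\{N^{-1}\sum_\ell\Gamma(x_\ell)\Big\}\ge1/C. \tag{S.3}
$$
We condition on predictors for which the event occurs.

**The error.** The blocks are now independent, and their statistics are bounded. Within block $\ell$, the quantities $\Delta_i=r(X_i)-t_\ell$ are $O(\rho)$ and differ from one another by $O(h^\alpha)$. Lemma 1 gives
$$
\mathbb E|\Psi(\theta)|^2\le C(N^{-1}+h^{2m\alpha}+\rho^{2d}),
\qquad
\mathbb E\,\partial\Psi(\theta)=-\frac1N\sum_\ell\Gamma(x_\ell)+O(\rho).
$$
The entries of $\partial\Psi(\theta)$ have variance $O(1/N)$, and the second derivatives of $\Psi$ are bounded. By (S.3), with probability $1-O(1/N)$,
$$
|\vartheta-\theta|\le C|\Psi(\vartheta)-\Psi(\theta)|\qquad\text{for all }\vartheta\in\Theta\text{ with }|\vartheta-\theta|\le2\rho.
$$
Since $|\Psi(\hat\theta)|\le|\Psi(\theta)|$, this yields $|\hat\theta-\theta|\le2C|\Psi(\theta)|$. The exceptional events have total probability $O(1/N)$, and $\Theta$ is bounded. Hence, unconditionally,
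$$
\mathbb E|\hat\theta-\theta|^2\le C(N^{-1}+h^{2m\alpha}+\rho^{2d}).
$$

For (b), use case (i) of Lemma 1 with $h\asymp n^{-1/P}$, so that $N\asymp n$. Choose $L$ large enough that $\rho^L=O(n^{-1/2})$.

For (c), we may assume that $2m\alpha<P$. Use case (ii) with $h\asymp n^{-2/(2m\alpha+P)}$. Then $N^{-1}\asymp h^{2m\alpha}\asymp\epsilon_n^2$. Also $\rho^{2m}=o(\epsilon_n)$, because $2\alpha+P<2m\alpha+P$. ∎

## S.3 Proofs of Lemmas

### Proof of Lemma 1

Let $M(Z;t,\theta)=W(t,\theta)^{-1}\{Z-p(t,\theta)\}$. If $Z$ has mean $p(t+\Delta,\theta)$, Taylor's theorem gives
$$
\mathbb EM_j=\Delta^j+O(|\Delta|^{q+1}),\qquad
\mathbb E\,\partial_\theta M=-W^{-1}\dot p+O(|\Delta|). \tag{S.4}
$$

**Case (i).** Put $u=G(t)$. The first coordinate $Z_{i1}$ of $Z_i$ has mean $G(t+\Delta_i)$, which we write as $u+s_i$. Then $s_i=O(\rho)$ and $s_i-s_j=O(\eta)$.

Let $\phi(Z;s)$ consist of entries $m,\dots,q$ of $M\{Z;G^{-1}(u+s),\theta\}$. Let $\sum_{j<L}\phi_j(Z)s^j$ be its Taylor polynomial at $s=0$. Write $\operatorname{sym}_j$ for the average of all products of $j$ distinct arguments, with $\operatorname{sym}_0=1$. Define
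$$
S=\sum_{j<L}\phi_j(Z_1)\operatorname{sym}_j(Z_{21}-u,\dots,Z_{L1}-u).
$$

Let $\Phi(s)=\mathbb E\phi(Z_1;s)$, and let $\Phi_0$ be its Taylor polynomial of degree $L-1$ at zero. By (S.4), $\Phi$ has a zero of order at least $m$ at $s_1$. Therefore $\Phi_0^{(j)}(s_1)=O(\rho^{L-j})$ for $j<m$. We have
$$
\mathbb ES=\sum_{j<L}\frac{\Phi_0^{(j)}(0)}{j!}\operatorname{sym}_j(s_2,\dots,s_L)
=\sum_{j<L}\frac{\Phi_0^{(j)}(s_1)}{j!}\operatorname{sym}_j(s_2-s_1,\dots,s_L-s_1).
$$
The first equality uses independence. For the second, both sides are symmetric and multi-affine in $(s_2,\dots,s_L)$, and both equal $\Phi_0(s)$ when every argument is $s$. Such a function is a linear combination of the $\operatorname{sym}_j$, so it is determined by its diagonal. This is the uniqueness of polar forms (Ramshaw, 1989).

In the last sum, the terms with $j<m$ are $O(\rho^{L-j}\rho^j)$, and the remaining terms are $O(\eta^m)$. In $\mathbb E\,\partial_\theta S$, the terms with $j\ge1$ are $O(\rho)$, while the term with $j=0$ is $-H+O(\rho)$ by (S.4).

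**Case (ii), with $q\ge2m-2$.** For $j\ge m$, expand
$$
\mathbb EM_j=\sum_{i=m}^{2m-1}g_{ji}(t,\theta)\Delta^i+O(\Delta^{2m}).
$$
Because $m$ is even, for each $i\ge m$ there are constants $\beta_{il}$ with
$$
(x-y)^m(x+y)^{i-m}=x^i+y^i+\sum_{0<l<i}\beta_{il}\,x^ly^{i-l}.
$$
For $j=m,\dots,q$, define
$$
S_j=\frac12\Big\{M_j(Z_1)+M_j(Z_2)+\sum_{i=m}^{2m-1}g_{ji}\sum_{0<l<i}\beta_{il}\,M_l(Z_1)M_{i-l}(Z_2)\Big\}.
$$
The indices in the products are at most $2m-2\le q$, so this is well defined. By (S.4), each product has mean $\Delta_1^l\Delta_2^{i-l}+O(\rho^{q+2})$, and $q+2\ge2m$. Hence
$$
\mathbb ES_j=\frac12\sum_i g_{ji}(\Delta_1-\Delta_2)^m(\Delta_1+\Delta_2)^{i-m}+O(\rho^{2m})=O(\eta^m+\rho^{2m}).
$$
After differentiation in $\theta$, every product term retains an independent factor with mean $O(\rho)$. Thus $\mathbb E\,\partial_\theta S=-H+O(\rho)$.

**Case (ii), with the logit link.** Here $m=q$. By (S.2), there are affine functions $\widetilde M_0,\dots,\widetilde M_q$ of $Z$, smooth in $(t,\theta)$, such that
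$$
\mathbb E\widetilde M_j=(e^\Delta-1)^j\,D(e^t)/D(e^{t+\Delta}).
$$
The means of $\widetilde M_q$ and $M_q$ agree through order $\Delta^q$. Since $W$ is invertible, $\widetilde M_q=M_q$. Define
$$
S=\frac12\sum_{j=0}^q(-1)^j\binom qj\widetilde M_j(Z_1)\widetilde M_{q-j}(Z_2).
$$
Its mean is a bounded multiple of $(e^{\Delta_2}-e^{\Delta_1})^q$, which is $O(\eta^m)$.

In $\mathbb E\,\partial_\theta S$, a term is $O(\rho)$ unless its undifferentiated factor is $\widetilde M_0$, which has mean $1+O(\rho)$. There are two such terms. Because $q$ is even, they have the same sign, and they sum to $-H+O(\rho)$. ∎

### Proof of Lemma 2

Put $\delta=b(v)$ and $m_l=\max(l,m)$. Below, $W$ and the derivatives of $p$ are evaluated at $(t,\theta_0)$, with $t\in I$.

**Step 1: The effect of changing $\theta$.** Define the differential operator $\mathcal L=\sum_{j=1}^m\{w_j(t)/j!\}\,\partial_t^{j-1}$, which has order at most $m-1$. Equation (2) says that $\mathcal Lp_k'=\delta_kp_k'$. For $i\ge1$ and $j\ge0$, it follows that
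$$
\delta_k^i\,p_k^{(i+j)}=\partial_t^{\,i+j-1}\mathcal L^i p_k'.
$$
The operator on the right does not depend on $k$. The vector $(\delta_k^ip_k^{(i+j)})_k$ therefore lies in the span of $p',\dots,p^{(im+j)}$.

Now expand $p(t+\eta\xi,\theta_0+\omega\eta^mv)-p(t+\eta\xi,\theta_0)$ in powers of $\eta$. Its terms are these vectors, multiplied by $\omega^i\xi^j\eta^{im+j}/(i!\,j!)$. After multiplication by $W^{-1}$, such a term contributes to entry $l$ only if $im+j\ge l$. Also $im+j\ge m$. Hence, uniformly for bounded $\xi$ and $\omega$,
$$
\big[W^{-1}\{p(t+\eta\xi,\theta_0+\omega\eta^mv)-p(t+\eta\xi,\theta_0)\}\big]_l=O(\eta^{m_l}). \tag{S.5}
$$

**Step 2: A random field with adjustable cumulants.** For $u\in\mathbb R^q$, consider the polynomial of degree at most $q$ that has integral one on $[-1,1]$, and whose first $q$ cumulants exceed those of the uniform law by $u$. It exists and depends polynomially on $u$, because moments are polynomials in cumulants and the polynomial is determined linearly by its moments. Choose $\lambda>0$ so that it is positive on $[-1,1]$ whenever $|u|\le\lambda$. Call the resulting probability law $\nu_u$.

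Let $\chi\ge0$ be smooth, supported in $(-1,1)^P$, and positive on $[-1/2,1/2]^P$. Put
$$
\chi_l(y)=\chi(y)\Big/\Big\{\sum_{i\in\mathbb Z^P}\chi(y-i)^l\Big\}^{1/l},
$$
so that $\sum_i\chi_l(y-i)^l=1$. For $a\in\mathbb R^q$ with $|a|\le1/2$, define
$$
\Xi(a,y)=\sum_{l=1}^q\sum_{i\in\mathbb Z^P}\chi_l(y-i)\big\{(1+a_l)^{1/l}\xi_{il}+\xi_{il}'\big\}.
$$
The variables $\xi_{il}$ and $\xi'_{il}$ are all independent. Under $\Pi_0$ they are uniform on $[-1,1]$. Under $\Pi_1$ they have laws $\nu_u$ and $\nu_{-u}$ respectively, where $u=\lambda\eta^{m_l-l}e_l$ and $e_l$ is the $l$th unit vector.

For $l\le q$, additivity of cumulants shows that passing from $\Pi_0$ to $\Pi_1$ changes the $l$th cumulant of $\eta\Xi(a,y)$ by exactly $\lambda\eta^{m_l}a_l$.

The $l$th moment equals the $l$th cumulant plus products of lower cumulants whose orders sum to $l$. The $j$th cumulant is $O(\eta^j)$, and $m_j+l-j\ge m_l$ for $j<l$. Therefore
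$$
\mathbb E_1(\eta\Xi)^l-\mathbb E_0(\eta\Xi)^l=\eta^{m_l}\Big\{\lambda a_l+O\Big(\sum_{j<l}|a_j|\Big)\Big\}. \tag{S.6}
$$

**Step 3: Exact matching.** For $l=1,\dots,q$, define
$$
F_l(a;t,y,\omega,\eta)=\eta^{-m_l}\Big[W^{-1}\big\{\mathbb E_1p(t+\eta\Xi,\theta_0+\omega\eta^mv)-\mathbb E_0p(t+\eta\Xi,\theta_0)\big\}\Big]_l .
$$
The expression in square brackets is smooth in all its arguments, including across $\eta=0$, and it is periodic in $y$. It is the sum of three terms: the $\Pi_1$-expectation of (S.5) with $\xi=\Xi$, the moment difference (S.6), and a Taylor remainder $O(\eta^{q+1})$.

Since $m_l\le q$, the expression vanishes to order $m_l$ at $\eta=0$. Hence $F$ extends smoothly to $\eta=0$. At $\omega=\eta=0$, we have
$$
F_l=\lambda a_l+O\Big(\sum_{j<l}|a_j|\Big).
$$
At $a=0$, this vanishes, and its Jacobian in $a$ is triangular with diagonal entries $\lambda$.

The pair $(t,y)$ ranges over the compact set $I\times(\mathbb R/\mathbb Z)^P$. By the implicit function theorem, there is an $\omega_0>0$ and a smooth solution $a(t,y,\omega,\eta)$ of $F=0$ for $|\omega|,|\eta|\le\omega_0$, with $|a|\le1/2$ and bounded derivatives. Fix $\omega=\omega_0$, and under both laws define
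$$
\Delta(x)=\eta\,\Xi\big[a\{r_0(x),x/h,\omega,\eta\},\,x/h\big].
$$
The law of $(A,Y)$ is an affine function of $p$, so $F=0$ gives (c).

**Step 4: The remaining properties.** The value $\Delta(x)$ involves only the variables with $\|x/h-i\|_\infty<1$. This gives (b). There are boundedly many such variables, and each is bounded. Hence $|\Delta|\le C\eta$, and
$$
|\Delta(x)-\Delta(x')|\le C\eta\big\{|r_0(x)-r_0(x')|+\min(1,\|x-x'\|_\infty/h)\big\}\le C\eta h^{-\alpha}\|x-x'\|_\infty^\alpha.
$$
This gives (a).

For (d), a joint probability is the expectation of a product of $L$ conditional probabilities. Replacing $\theta_1$ by $\theta_0$ changes it by $O(L\eta^m)$. The product depends on at most $CL$ of the variables $\xi_{il},\xi'_{il}$, whose laws we now switch one at a time.

As a function of any one variable, the product has $j$th derivative $O(L^j\eta^j)$ for $j\le m$. Consider a variable with second index $l$, and a moment of order $j<m$. Switching the law leaves this moment unchanged if $j<l$. Otherwise it changes the moment by $O(\eta^{m-l})$, which is $O(\eta^{m-j})$.

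A Taylor expansion of degree $m-1$ now shows that each switch changes the joint probability by $O(L^m\eta^m)$. Summing over the switches proves (d). ∎
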